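# A Short Proof of a Logarithmic Guarantee for Minimum-Weight k-Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A salesperson who needs only k customers must decide which ones to visit. The underlying combinatorial question is the k-MST problem: in an undirected graph with non-negative edge weights, find a lightest tree on k vertices, possibly through a given root. Awerbuch, Azar, Blum, and Vempala proved that it can be approximated within $O(\log^2 k)$ in polynomial time.

We give a short, self-contained proof of their theorem, with the stronger ratio $6\ln k+8$. The algorithm repeatedly runs Kruskal's algorithm and deletes the cluster with the highest cost per point. The analysis counts well-separated points of the optimal tree. It needs no prize-collecting subroutine, linear program, or search for a Lagrange multiplier. Constant ratios are known through longer arguments, so the contribution is the simplicity of the proof.

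**Keywords:** Approximation, k-MST, greedy peeling, quota traveling salesman problem.

## 1 Introduction

**The problem.** Suppose a salesperson has a map of n customers and may go home after seeing any k of them. Once the k customers are chosen, a walk around their minimum spanning tree is a good route. The difficulty lies in choosing them. The *k-MST problem* isolates this choice. We are given a connected undirected graph on n vertices with non-negative edge weights and an integer $1\le k\le n$, and we seek a lightest tree with k vertices. In the *rooted* version the tree must contain a specified vertex r.

**Existing work.** Ravi et al. [RSM+94] obtained the ratio $O(\sqrt k)$. The theorem we reprove is the $O(\log^2 k)$ bound of Awerbuch, Azar, Blum, and Vempala [AABV98]. Their proof has three stages. Greedy merging collects $k/4$ points, repetition collects k points with ratio $O(\log^3 k)$, and a case analysis removes one logarithm by calling on the prize-collecting algorithm of Goemans and Williamson [GW95]. An $O(\log k)$ bound of Rajagopalan and Vazirani is reported in [CRW04]. We have not seen their unpublished manuscript and cannot compare methods with it.

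Blum, Ravi, and Vempala [BRV99] gave the first constant ratio. Garg reached 5 and 3 [Gar96] and later 2 [Gar05] (see also [BMWW23]), and Gholami et al. [GHJ+26] recently went below 2. All of these build on [GW95].

The simplest complete proof known to us is that of Garg's factor 5, as explained by Chudak, Roughgarden, and Williamson [CRW04]. It requires the growth and pruning phases of [GW95], their primal-dual analysis, and a binary search for two nearly equal penalties whose trees have sizes on either side of k. It ends by interpolating between those two trees. Dezfuli et al. [DFPS21] give an alternative prize-collecting subroutine, based on recursive contraction and shortcutting in a directed graph. It too is followed by a search over penalties.

**Results of this paper.** We prove that a deterministic greedy deletion rule gives the ratio $6\ln k+8$ for both the rooted and the unrooted problem. Of the proof just outlined we keep the final interpolation. The subroutine, its analysis, and the search are replaced by one sequence of deletions and one counting argument. The only facts assumed are the correctness of Kruskal's algorithm and the conversion of a tree into a tour by doubling. We also obtain the ratio $O(\log\min(R,n))$ for the quota and prize-collecting salesman problems on undirected graphs, with integer vertex values, quota R, and revisits allowed. Finally, we show that our k-MST analysis is tight up to a constant factor.

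Several ingredients are borrowed. The restriction to a ball around the root and the use of a distance-to-size ratio appear in [AABV98]. Our cluster costs are the moats of [GW95] with no deactivation. The form of the inequality in Lemma 2, the accounting for clusters that miss the optimum, and the interpolation follow the primal-dual proofs [Gar96, CRW04, BMWW23]. The packing bound is the familiar one for nearest-neighbor tours and online Steiner trees [RSL77, IW91].

Greedy deletion has been used to find dense subgraphs with at least k vertices [AC09]. It also appears in the cost-sharing mechanism of Jain and Vazirani [JV01], which drops customers whose share of a spanning tree is too high. Roughgarden and Sundararajan [RS09] proved a log-squared bound on that mechanism's tree cost plus penalties. We have not found the cluster deletion rule below, or its application to k-MST, in earlier work.

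## 2 The k-MST problem

It suffices to treat the rooted problem, since we can try every root. We work with shortest-path distances d, and write $\mathrm{mst}(S)$ for the weight of a minimum spanning tree of S under d, with $\mathrm{mst}(\emptyset)=0$. It is enough to find a light tree under d that contains r and has at least k points. We can then expand its edges into paths, take a spanning tree of their union, and remove non-root leaves until k vertices remain. Recall that doubling and shortcutting a tree gives a tour of any subset of its points, at no more than twice the weight.

Let O be the vertex set of an optimal tree, so $|O|=k$, and let $\ell$ be the weight of that tree. We run the algorithm on each of the at most n balls centered at r that contain at least k points, and keep the best answer. For the analysis we may therefore take the ball V to be the smallest one containing O. Its radius is at most $\ell$, so its diameter D is at most $2\ell$.

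For $S\subseteq V$ and $t\ge0$, a *t-cluster* of S is a connected component of the graph on S that joins points at distance at most t. A *cluster* of S is a set that is a t-cluster for some t. Any two clusters of S are nested or disjoint, and Kruskal's algorithm lists them all. Define the *cost* of any $X\subseteq S$ by

$$c_S(X)=\int_0^D \#\{t\text{-clusters of }S\text{ contained in }X\}\,dt .$$

For intuition, the cost of a cluster $X\ne S$ is the weight of its own minimum spanning tree plus its distance to the rest of S. We abbreviate $c_{S_i}$ to $c_i$.

**Algorithm Peel-Cluster:**

1. Set $S_1=V$. While $S_i$ is nonempty, choose a cluster $X_i$ of $S_i$ that maximizes $c_i(X_i)/|X_i|$, and set $S_{i+1}=S_i\setminus X_i$. Call this maximum the *ratio* $\rho_i$ of $S_i$. The final, empty set has ratio 0.
2. Among the sets $S_i$ with at least k points, let B be one of least ratio, and call this ratio $\lambda$. Let A be the first set $S_i$ with fewer than k points and ratio at most $\lambda$.
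3. Double and shortcut a minimum spanning tree of B to get a tour of $B\setminus A$. Let P be the lightest subpath of this tour with $k-|A|$ points. Output a minimum spanning tree on A, the points of P, and r.

Step 1 runs Kruskal's algorithm at most n times, and the costs can be read off from the merge times. So the algorithm takes polynomial time. Its output contains r and has at least k points.

**Theorem 1** *The tree found by* **Peel-Cluster** *has weight at most $(6\ln k+8)\ell$. Hence the rooted and unrooted k-MST problems have deterministic polynomial-time $(6\ln k+8)$-approximations.*

The theorem rests on two lemmas. Put $L=2\ell(1+\ln k)$.

**Lemma 1** *For every i we have $\mathrm{mst}(S_i)\le c_i(S_i)$, and $c_i(Y)\le\rho_i|Y|$ for all $Y\subseteq S_i$.*

**Lemma 2** *If $\rho_j\le\lambda$, and $\rho_i\ge\lambda$ for all $i<j$, then $\mathrm{mst}(S_j)\le L+\lambda(|S_j|-k)$.*

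**Proof of Theorem 1.** By the choices in Step 2, Lemma 2 applies to both A and B. Since $|A|<k$, it gives $\mathrm{mst}(A)\le L$. Let $\theta=(k-|A|)/(|B|-|A|)\in(0,1]$, so that $(1-\theta)|A|+\theta|B|=k$. Averaging the two bounds of Lemma 2 cancels $\lambda$:

$$(1-\theta)\,\mathrm{mst}(A)+\theta\,\mathrm{mst}(B)\le L .$$

In the tour of Step 3, a subpath of $k-|A|$ points with a uniformly random start uses each edge with probability at most $\theta$. Thus P has weight at most $2\theta\,\mathrm{mst}(B)\le2L$. Joining P and A (if nonempty) to r costs at most $\ell$ each. The total is at most $3L+2\ell=(6\ln k+8)\ell$. ∎

We now prove the lemmas, the easier one first.

**Proof of Lemma 1.** Assume $S_i\neq\emptyset$. In Kruskal's tree on $S_i$, the number of edges longer than t is one less than the number of t-clusters. Integrating over $[0,D]$ gives the first claim. For the second, the maximal clusters contained in Y are disjoint, and their costs sum to $c_i(Y)$. Each of them costs at most $\rho_i$ times its size. ∎

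**Proof of Lemma 2.** Apply Lemma 1 to the points outside O. Since $c_i(X_i)=\rho_i|X_i|$, we get

$$
\begin{aligned}
c_i(X_i)-c_i(X_i\setminus O)&\;\ge\;\rho_i|X_i\cap O|\;\ge\;\lambda|X_i\cap O|\qquad(i<j),\\
c_j(S_j)-c_j(S_j\setminus O)&\;\ge\;\mathrm{mst}(S_j)-\lambda|S_j\setminus O| .
\end{aligned}
$$

Add these j inequalities. The sets $X_1,\dots,X_{j-1},S_j$ partition V, so the right sides sum to

$$\mathrm{mst}(S_j)+\lambda\big(|O\setminus S_j|-|S_j\setminus O|\big)=\mathrm{mst}(S_j)+\lambda(k-|S_j|).$$

The left sides sum to $\int_0^D N(t)\,dt$, where $N(t)$ counts the sets that meet O and are either t-clusters of $S_j$ or, for some $i<j$, t-clusters of $S_i$ contained in $X_i$. It remains to bound this integral by L.

A t-cluster of $S_i$ is at distance more than t from all other points of $S_i$. These points include every other counted set from the same or a later round. So choosing one point of O in each counted set gives $N(t)$ points at pairwise distances greater than t. In particular, $N(t)\le k$. The optimal tree yields a tour of these points of length at most $2\ell$, so also $tN(t)\le2\ell$. (If $N(t)\le1$, this holds because $t\le D\le2\ell$.) Therefore

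$$\int_0^D N(t)\,dt\;\le\;\int_0^{2\ell}\min(k,\,2\ell/t)\,dt\;=\;2\ell(1+\ln k)\;=\;L.\qquad∎$$

This completes the proof of the main theorem.

## 3 Extensions of the algorithm

We turn to two salesman problems considered in [AABV98]. In both, the graph is undirected, each vertex has a non-negative integer value $w(v)$ written in binary, and a closed route through r must visit vertices of total value at least R. Vertices may be revisited. We assume that R is a positive integer no larger than the total value, and put $q=\min(R,n)$.

### 3.1 Salesmen with a quota

In the quota problem the objective is the length of the route.

**Theorem 2** *The quota problem has a polynomial-time $(12\ln q+16)$-approximation.*

**Proof.** Let $\ell$ be the least weight of a tree through r of value at least R. This is at most the optimal route length. Let O be an inclusion-minimal set of vertices of that tree with $w(O)\ge R$. Its points have positive value, and $|O|\le q$. Run **Peel-Cluster** on the points of positive value in each ball, replacing the size of every set by its value and k by R. In Step 3, take the lightest subpath of value at least $R-w(A)$.

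Lemma 1 holds with the same proof. In the proof of Lemma 2 we use $w(O)\ge R$ and $N(t)\le|O|\le q$, and obtain

$$\mathrm{mst}(S_j)\le2\ell(1+\ln q)+\lambda\big(w(S_j)-R\big).$$

To bound P, put $\theta=(R-w(A))/w(B\setminus A)$. Represent the points of the tour, in order, by adjacent arcs forming a circle, where v has an arc of length $w(v)$. A uniformly random arc of length $R-w(A)$ meets points of at least that total value. These points are connected by the tour edges whose arc boundaries it covers, and it covers each boundary with probability $\theta$. So P again has weight at most $2\theta\,\mathrm{mst}(B)$.

As in Theorem 1, the output tree has weight at most $(6\ln q+8)\ell$. Doubling it gives the route. ∎

### 3.2 Prize-collecting salesmen

In the problem of Balas [Bal89], the objective is the route length plus a non-negative penalty for each unvisited vertex.

**Theorem 3** *The prize-collecting problem with quota R has a polynomial-time $(12\ln q+18)$-approximation.*

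**Proof.** We use the reduction of [AABV98]. The same problem without a quota has a polynomial-time 2-approximation [GW95], a result we need only here. Concatenate its route with the route of Theorem 2. The quota is met, the lengths add, and the penalties are at most those of the first route. Dropping either the quota or the penalties cannot increase the optimum, so the two ratios add. ∎

## 4 A hard example for the algorithm

The logarithm in Theorem 1 cannot be removed for this algorithm. The example adapts the "filling in" construction of [AABV98].

Let $h\ge3$ and $k=h2^{h-1}+1$. Put r at position 0 on a line. For each level $s=0,\dots,h-1$, put $2^s$ coincident points at every odd multiple of $2^s$ in $(0,2^h)$. Together with r these are k points, so $\ell\le2^h$. Now attach $k-1$ new leaves to r by edges of length $1/4$, and let Z be the k points of this star. Every ball that the algorithm tries contains Z and has $D\le2^h<3k/4$.

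Suppose $S_i$ strictly contains Z, and let s be the lowest level still present. An occupied position of level s holds at most $2^s$ points and is at distance at least $2^s$ from the rest of $S_i$. Hence $\rho_i\ge1$.

A cluster X that meets Z either is a single point of cost $1/4$ or contains all of Z. In the second case Lemma 1 gives

$$c_i(X)\le c_i(X\setminus Z)+k/4+D<\rho_i|X\setminus Z|+k\le\rho_i|X|.$$

In neither case is X deleted. The sequence therefore reaches Z, whose ratio is at most $(k/4+D)/k<1$. Thus $B=Z$, and the output is the star. Its weight is $(k-1)/4\ge h\ell/8=\Omega(\ell\log k)$.

## 5 Open questions

Is there an equally short proof of a constant ratio? Our logarithm arises in one place, where Lemma 2 uses the whole optimal tree to bound $N(t)$ at every scale t. Section 4 shows that an improvement would need a different algorithm, perhaps one that keeps deleted points available as connectors.
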